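# How Many Inputs Does It Take to Break the Mean Field Theory of Echo State Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field theory of echo state networks sees the input only through its strength, and predicts that inputs always stabilize the network. We find, up to constant factors, how many input channels are needed to defeat these predictions. We consider $N$ neurons with a smooth sigmoid such as $\tanh$, Gaussian weights, gain $g<1$ and $K$ channels, as $N\to\infty$ at fixed $K/N$. The inputs are bounded and may depend on the weights. The relevant parameter is $\epsilon=\sqrt{K/N}/(1-g)$. For $g$ close to $1$ and $\epsilon$ above a constant, we construct a weak constant input that creates at least three equilibria, one of them unstable. For $\epsilon$ below another constant, the network forgets its initial state under every input, and after a transient the mean field variance is correct up to $O(\epsilon)$ on its natural scale. A second example shows that this error estimate is optimal near $g=1$.

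## I. Introduction.

A large random network is usually studied by replacing the signal that each node receives by Gaussian noise. This method locates the onset of chaos in neural networks [1], and explains how external signals suppress it [2, 3]. However, the signals that reach a network need not be independent of its couplings. They may come from a trained layer, a controller or an adversary. One would like to know when the Gaussian description holds for all signals at once.

We study this question for echo state networks [4]. Massar and Massar [5] reduced their dynamics to a recurrence for one variance, in which $K$ input channels enter only through their total instantaneous strength. For a single input they also computed the Lyapunov exponent, and found that driving lowers it. Wainrib and Galtier [6] inferred from the same theory that a network with gain $g<1$ is locally stable under every input.

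The rigorous results that we know of are more limited. The mean field limit has been established for noisy networks over a finite time [7]. The echo state property, that is, forgetting of the initial state, holds for all inputs when the coupling matrix has norm below one [4]. For large Gaussian matrices this means $g<1/2$; see [8] for a refined criterion. For $g<1$ a fixed pair of states contracts with high probability [9], but this is not uniform in the pair, as stressed in [6]. Specially designed networks can lose the echo state property at spectral radius below one [10], or have several responses to one input [11].

Here we show that, near $g=1$, a typical Gaussian network tolerates of order $(1-g)^2N$ channels and no more. Above this scale a weak constant input produces several equilibria and an instability. Below it, mean field theory holds simultaneously for all bounded inputs, all initial states and all late times, and we determine the order of its worst error.

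## II. Echo State Networks.

### A. Equations of motion.

The network evolves according to

$$x(t+1)=f(a(t)),\qquad a(t)=Wx(t)+Us(t),\tag{1}$$

with $x(0)\in[-1,1]^N$ and $s(t)\in\mathbb R^K$. The weights $w_{ij}\sim N(0,g^2/N)$ and $u_{il}\sim N(0,1)$ are independent and fixed in time. The input strength is the Euclidean norm $v(t)=|s(t)|$.

As in [5], $f$ is odd and increasing, $f(\infty)=1$, $f'(0)=1$, and $f'$ is nonincreasing on $[0,\infty)$. We also assume that $f$ has three bounded continuous derivatives and that $f'''(0)<0$. The hyperbolic tangent qualifies.

We write $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$. Products and functions of vectors are taken componentwise. The collective variable is $\Sigma^2(t)=\|a(t)\|^2$. We fix $0<g<1$ and $\epsilon>0$, and let $N\to\infty$ with

$$\delta=1-g,\qquad K/N\to\alpha=\epsilon^2\delta^2 .$$

"With high probability" means with probability tending to one in this limit.

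### B. Mean field equations.

For $G\sim N(0,q)$ put $F(q)=Ef(G)^2$ and $\chi(q)=Ef'(G)^2$. The prediction $\hat q(t)$ of [5] for $\Sigma^2(t)$, and the predicted growth factor of a squared perturbation, are

$$\hat q(t+1)=g^2F(\hat q(t))+v^2(t+1),\qquad \Lambda(\hat q)=g^2\chi(\hat q).\tag{2}$$

Under a constant input, $\hat q(t)$ tends to a unique limit $\hat q_\infty$, and $\Lambda\le g^2<1$.

Our assumptions give $c\min(u^2,1)\le1-f'(u)\le Cu^2$ and $|f''(u)|\le C|u|$. Here and below, $c$ and $C$ are positive constants that may change from line to line. On any bounded range of $q$ it follows that

$$\begin{gathered}\frac q{1+Cq}\le F\le q,\qquad F'\ge1-Cq,\qquad 0\le qF'\le(1-cq)F,\\ c\le\chi\le1-cq,\qquad|\chi'|\le C.\end{gathered}\tag{3}$$

For the derivatives, use $\frac d{dq}E\phi(G)=\frac12E\phi''(G)$ and $F-qF'=E[f(G)(f(G)-Gf'(G))]\ge cq^2$.

### C. Results.

**Theorem 1 (examples).** There are constants $\epsilon_1,\delta_0,c,C$, depending only on $f$, with the following properties.

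(a) Let $\epsilon\ge\epsilon_1$ and $\delta\le\delta_0$. With high probability there is a constant input of strength at most $C\delta$ for which (1) has at least three equilibria. At one of them the Jacobian has a real eigenvalue larger than $1$.

(b) Let $\epsilon\le1$, and let $\delta$ be small enough in terms of $f$ and $\epsilon$. With high probability there is a constant input of strength at most $C\delta$ with an equilibrium at which

$$|\Sigma^2-\hat q_\infty|\ge c\,\epsilon\,(\delta+\hat q_\infty).$$

**Theorem 2 (the examples have optimal order).** Fix $\xi>0$. There are constants $\epsilon_0,C$, depending only on $f$ and $\xi$, such that the following holds for every $g\in(0,1)$ and $\epsilon\le\epsilon_0$. There are $T_0,B$ independent of $N$ such that, with high probability, simultaneously for all $x(0)$, all inputs with $v(t)\le\xi$, and all $\hat q(0)\in[0,1+\xi^2]$,

$$|\Sigma^2(t)-\hat q(t)|\le C\,\epsilon\,(\delta+\hat q(t))\qquad(t\ge T_0),\tag{4}$$

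$$\Big\|\frac{\partial x(t)}{\partial x(0)}\Big\|_{\rm op}^2\le B\prod_{t'<t}\Lambda(\hat q(t'))^{1-C\epsilon^{2/3}}\le Bg^t\qquad(t\ge0).\tag{5}$$

The cube is convex, so (5) implies that any two trajectories with the same input merge exponentially fast. Theorem 2 also covers fewer channels, since one can add unused ones.

## III. Replacing the independence assumption.

Mean field theory treats $x(t)$ as independent of the weights. This is unavailable when the input depends on them. We use instead a version of Gordon's comparison inequality [12] for several vectors.

A matrix Gordon inequality was recently obtained in [13], and we claim no novelty for this principle. We prove the form that we need. The proof uses identities of Ghirlanda–Guerra type [14] to show that overlap matrices are symmetric, a phenomenon found by Panchenko [15]. It also uses Mourrat's argument at a contact point [16].

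### A. The comparison.

**Lemma 1.** Let $\Gamma$ be an $N\times M$ matrix of independent $N(0,1/N)$ entries, with $M=O(N)$. Fix $m$. Let $\mathcal S_N$ be a deterministic compact set of tuples $(X_j,Y_j)_{j\le m}$, with $X_j\in\mathbb R^M$, $Y_j\in\mathbb R^N$, and $\|X_j\|,\|Y_j\|$ bounded uniformly in $N$. Suppose that, with probability not tending to zero, some tuple satisfies $\Gamma X_j=Y_j$ for all $j$.

Then there are a covariance matrix $Q$, a correlation matrix $P$, and a subsequence of $N$ with the following property. Let $G\in\mathbb R^{N\times m}$ and $H\in\mathbb R^{M\times m}$ be independent, with independent rows of laws $N(0,Q)$ and $N(0,P)$. Almost surely there are tuples in $\mathcal S_N$ such that

$$\langle X_j,X_k\rangle\to Q_{jk},\qquad\|Y_j-G_j\|\le|\langle H_j,X_j\rangle|+o(1)\quad\text{for all }j,k.$$

*Proof.* Divide $\mathcal S_N$ into $O(\sqrt N)$ cells, on each of which the Gram matrix of $X$ varies by $o(1)$. Along a subsequence we may keep one cell, which contains a solution with probability at least $1/N$, and whose Gram matrices tend to some $Q$. Fix a small $\eta>0$. Replace the cell by an $\eta$-net, and choose $\beta$, independent of $N$, so that the net has at most $e^{\eta\beta N}$ points.

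*Interpolation.* Let $t\in[0,1]$, and let $p$ be a covariance matrix with $p_{jj}\le1-t$. Give $H$ rows of law $N(0,p)$, and let $J$ be an independent standard Gaussian $M\times m$ matrix. Put

$$R_j=Y_j-\sqrt t\,\Gamma X_j-\sqrt{1-t}\,G_j,$$

$$S_{jk}=\langle R_j,R_k\rangle,\qquad h_j=\langle H_j,X_j\rangle,\qquad Z_{jk}=\langle J_j,X_k\rangle .$$

Let $\psi$ be smooth, bounded and nondecreasing, with bounded derivatives, and vanishing exactly on $(-\infty,0]$. With $\mathcal O=(S,h,Z)$, define

$$\mathcal H=-\sum_j\psi\Big(\sqrt{\eta^2+S_{jj}}-h_j\Big),\qquad \Phi(t,p,\theta)=\frac1{\beta N}\log\sum_{\rm net}e^{\beta N(\mathcal H+\theta\cdot\mathcal O)}.$$

The moments of $\max|\mathcal O|$ are bounded uniformly in $N$ and $\eta$. For bounded $\theta$, the Gaussian Poincaré inequality gives $\operatorname{var}\Phi=O(1/N)$.

Let $\theta_0=(0,0,\eta I)$, and take $\lambda>0$ small in terms of $\eta$ and $\beta$. Consider a point $(t,p,\theta)$ maximizing

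$$E\Phi-\eta t-|\theta-\theta_0|^2/\lambda .\tag{6}$$

It satisfies $|\theta-\theta_0|\le C\lambda$. We claim that $t=0$ for large $N$. Below, $\mathbb E$ averages over the Gaussians and over independent samples $X^1,X^2,\dots$ of the Gibbs measure at this point.

*Concentration.* By maximality, $E\Phi(\theta+u)$ exceeds its tangent plane at $\theta$ by at most $|u|^2/\lambda$. The resulting Hessian bound shows that the mean Gibbs variance of $\mathcal O$ is $O(1/N)$. By convexity, each component of the Gibbs mean $\nabla_\theta\Phi$ lies between two difference quotients of step $N^{-1/4}$. These are within $O(N^{-1/4})$ in $L^1$ of that component of $\nabla_\theta E\Phi$. Hence $\mathbb E|\mathcal O-\mathbb E\mathcal O|\to0$.

*Symmetry.* Put $q^{ll'}_{jk}=\langle X^l_j,X^{l'}_k\rangle$. For a bounded function $\phi$ of $n$ samples, integration by parts in $J$ gives

$$\mathbb E\,\phi Z^1_{jk}=\beta\sum_i\theta^Z_{ji}\,\mathbb E\,\phi\Big(\sum_{l\le n}q^{1l}_{ki}-nq^{1,n+1}_{ki}\Big).$$

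The block $\theta^Z$ has a bounded inverse, and $Z$ concentrates. Therefore

$$\mathbb E\,\phi\Big(\sum_{l\le n}q^{1l}-nq^{1,n+1}\Big)=\mathbb E\phi\;\mathbb E(q^{11}-q^{12})+o(1).$$

The matrix $\mathbb E(q^{11}-q^{12})$ is symmetric. Fixing $j,k$ and writing $A^{ll'}=q^{ll'}_{jk}-q^{ll'}_{kj}$, we obtain

$$\mathbb E\,\phi\Big(\sum_{l\le n}A^{1l}-nA^{1,n+1}\Big)\to0.\tag{7}$$

Let $b^l$ be the Gibbs average of $A^{ll'}$ over the sample $l'$. It is bounded and has Gibbs mean zero. Taking $n=2$ and $\phi=A^{12}$ gives

$$\mathbb E(A^{12}-b^1+b^2)^2=\mathbb E(A^{12})^2-2\,\mathbb EA^{12}A^{13}\to0.$$

Thus (7) yields $\mathbb E\,\phi\sum_{l\le n}b^l\to0$ for every polynomial $\phi$ in the differences $b^l-b^{l'}$.

Let the random measure $\mu$ be a limit in law of the Gibbs distribution of $b$, and let $\mu_u\propto e^{ub}\mu$. Every cumulant of $\mu$ of order at least two is the integral of such a polynomial. Differentiating at $u=0$ inserts the factor $\sum_lb^l$ and produces the next cumulant. So all cumulants of order at least three have mean zero.

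The function $u\mapsto E\operatorname{var}(\mu_u)$ is analytic in a strip around the real axis, because $b$ is bounded. It is therefore constant. Its integral over $\mathbb R$ is finite, since $\operatorname{var}(\mu_u)$ is the derivative of the bounded mean of $\mu_u$. Hence it vanishes, and $\mathbb E(A^{12})^2\to0$. Consequently $Q-q^{12}$ differs by $o(1)$ in $L^2$ from the positive semidefinite matrix $\Delta=\frac12\operatorname{Gram}(X^1-X^2)$.

*The derivative.* Suppose $t>0$. Let $P(S)_{jk}=S_{jk}/\sqrt{(\eta^2+S_{jj})(\eta^2+S_{kk})}$ and $\bar P=P(\mathbb ES)$. The path $(t-r,p+r\bar P)$ is admissible for small $r\ge0$. Let $L_j/N$ and $e_j$ be the derivatives of $\mathcal H+\theta\cdot\mathcal O$ with respect to $R_j$ and $h_j$. The Gaussian interpolation formula gives

$$\frac{dE\Phi}{dr}=\frac\beta2\,\mathbb E\sum_{jk}(Q-q^{12})_{jk}\big(\bar P_{jk}e^1_je^2_k-\langle L_j^1,L_k^2\rangle\big)+o(1).$$

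Here we used the concentration of $e_j$. The omitted terms carry a factor $Q-q^{11}$ or $1/N$.

Replace $Q-q^{12}$ by $\Delta$. Positivity gives

$$\sum_{jk}\Delta_{jk}\langle L^1_j,L^2_k\rangle\le\tfrac12\sum_{jk}\Delta_{jk}\big(\langle L^1_j,L^1_k\rangle+\langle L^2_j,L^2_k\rangle\big).$$

At $\theta=\theta_0$ one has exactly $\langle L_j,L_k\rangle=P(S)_{jk}e_je_k$. By concentration, the derivative is thus at least $-C\beta\lambda-o(1)>-\eta$. This contradicts the maximality of (6), so $t=0$.

*End of the proof.* At $(t,p)=(1,0)$ we have $\max\mathcal H\ge-C\eta$ with probability at least $1/(2N)$. Gaussian concentration then gives $E\max\mathcal H\ge-C\eta-o(1)$. Also $|E\Phi-E\max\mathcal H|\le C\eta$, both at $\theta_0$ and at the maximizer. Comparing the two values of (6), we find $E\max\mathcal H\ge-C\eta-o(1)$ at $t=0$ for some $p$.

Let $\eta\to0$ slowly, and pass to a subsequence along which $p$ converges and $\max\mathcal H\to0$ almost surely. Finally, rescale the columns of $H$ to unit variance, replacing zero columns by independent ones. This preserves the inequalities. ∎

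### B. How the comparison is used.

Take $\Gamma=[W/g,\,U/\sqrt N]$ and $X=(gx,\sqrt Ns)$, so that $\Gamma X=Wx+Us$. Suppose we want a bound that holds with high probability for all bounded solutions of finitely many equations $a=Wx+Us$. Let $\mathcal S_N$ consist of the configurations that violate the bound, with these equations removed and all other relations kept. Lemma 1 replaces each equation by

$$\|a-G\|\le g|\langle H,x\rangle|+\sqrt\alpha\,|s|,\qquad\operatorname{var}G=g^2\|x\|^2+|s|^2.\tag{8}$$

Here $H$ is restricted to its first $N$ entries; the other $K$ give the term $\sqrt\alpha|s|$. The $G$'s are jointly Gaussian. The $H$'s are standard, jointly Gaussian, and independent of all the $G$'s. It suffices to derive the bound from (8), with room to spare.

In doing so we pass to a subsequence along which all the scalar products involved converge, and we work with their limits. Averages of functions of the $G$'s and $H$'s alone become Gaussian expectations.

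## IV. Breakdown of the mean field approximation.

Near $g=1$, saturation mainly lowers the effective gain. A lower gain normally gives a smaller response. We construct an input for which it gives a much larger one, so that saturation becomes a positive feedback.

In this section $\delta$ is small. Let $\kappa(q)=Ef'(G)$ for $G\sim N(0,q)$. This function is Lipschitz, and $\kappa(q)=1-\nu q+o(q)$ with $\nu=-f'''(0)/2$. For $j=1,2$ define

$$\kappa(e_j)=g^j,\qquad e_j\sim j\delta/\nu,\qquad\mathcal R_j=(1-g^jW)^{-1},\qquad k_j=g^{j+1}.$$

Bai and Yin [17] proved that $\limsup_N\|(W/g)^n\|_{\rm op}\le n+1$ almost surely for each $n$. Hence, with high probability, the series defining $\mathcal R_j$ converges geometrically at a rate independent of $N$.

### A. Equilibria near the threshold.

**Lemma 2.** Let $\epsilon\le\bar\epsilon$, and let $\delta$ be small in terms of $f$ and $\bar\epsilon$. With high probability, every solution $(a,s)$ of $a=Wf(a)+Us$ with $\|a\|^2=e_j$ satisfies

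$$|s|\le C\delta,\qquad\|a-\mathcal R_jUs\|\le C\delta,$$

where $C$ depends only on $f$ and $\bar\epsilon$.

*Proof.* Put $\kappa=g^j$, $n(u)=f(u)-\kappa u$, $v=|s|$ and $b=a-\mathcal R_jUs$. Then $b=W(\kappa b+n(a))$. With high probability $\|Us\|\ge|s|/2$ for all $s$, so $s$ and $b$ are bounded independently of $N$. We apply (8) to the equations for $a$ and $b$.

For the first equation, let $q=\operatorname{var}G=g^2\|f(a)\|^2+v^2$. Write $R=a-G$, $\Omega=\|R\|$ and $R'=f(a)-f(G)$. Choosing the sign of $H$, we have $\Omega\le g\langle H,R'\rangle+\sqrt\alpha\,v$. In particular $\Omega\le\epsilon v$.

Since $0\le f'\le1$, we also have $\|R-R'\|^2\le\Omega^2-\|R'\|^2$. Therefore

$$\|R'-\Omega H\|^2+\|R-R'\|^2\le2\Omega\sqrt\alpha\,v\le C\delta v^2.$$

Thus $a=G^++Z$, where $G^+=G+\Omega H$ is Gaussian and $\|Z\|\le C\sqrt\delta\,v$. As $v^2\le q\le\|G^+\|^2$, it follows that $\|G^+\|^2\le2e_j$. The same display gives $\|f(a)\|\ge\sqrt{F(q)}-C\sqrt\delta\,v$. Hence

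$$v^2\le q-g^2F(q)+C\delta v\le C\delta^2+C\delta v.$$

We conclude that $v\le C\delta$, $\|Z\|\le C\delta^{3/2}$ and $\|G^+\|^2=e_j+O(\delta^2)$.

Next, $|n'(u)|\le C(\delta+\min(1,u^2))$, which gives $\|n(a)\|\le C\delta^{3/2}$. Let $J$ be any standard variable that is jointly Gaussian with $G^+$. Integration by parts yields

$$\langle J,n(G^+)\rangle=\langle J,G^+\rangle\big(\kappa(\|G^+\|^2)-\kappa(e_j)\big)=O(\delta^{5/2}).$$

Moreover $|n(a)-n(G^+)|\le C|Z|\big(\delta+(G^+)^2+\min(1,Z^2)\big)$. Use Cauchy–Schwarz on the first two terms and Hölder's inequality with exponents $6,2,3$ on the last. This gives

$$|\langle J,n(a)\rangle|\le C\big(\delta^{5/2}+\delta\|Z\|+\|Z\|^{5/3}\big)\le C\delta^{5/2}.\tag{9}$$

For the second equation, write $b=\tilde G+\tilde R$, with $\rho=\|\tilde G\|=g\|\kappa b+n(a)\|$. By (8) and (9),

$$\|\tilde R\|\le g|\langle\tilde H,\tilde R\rangle|+C\delta^{5/2}.$$

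Hence $\|\tilde R\|\le C\delta^{3/2}$ and $\|\tilde R\|^2-\langle\tilde H,\tilde R\rangle^2\le C\delta^4$. Since $\tilde G\perp\tilde H$, we get $|\langle\tilde G,\tilde R\rangle|\le C\delta^2\rho$. Expanding $\rho^2$ and using (9) again,

$$\rho^2\le g^2\rho^2+C\delta^2\rho+C\delta^3.$$

So $\rho\le C\delta$, and $\|b\|\le C\delta$. ∎

### B. An input whose response grows as the gain falls.

Consider the Hilbert space whose orthonormal basis consists of the finite words in the letters $1,2$, including the empty word $\emptyset$. Let $\ell_i$ prepend the letter $i$, and put $\mathcal C=\ell_1+\ell_2^*$. The normalized trace of any polynomial in $W/g$ and $W^T/g$ converges in probability to the diagonal matrix element at $\emptyset$ of the same polynomial in $\mathcal C$ and $\mathcal C^*$ [18].

Because $\ell_2^*\ell_1=0$, the matrix $\mathcal R_j$ corresponds, at $k=k_j$, to

$$(1-k\mathcal C)^{-1}=T_kS_k,\qquad T_k=(1-k\ell_1)^{-1},\quad S_k=(1-k\ell_2^*)^{-1}.$$

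We use two rules. If $\ell_1^*y=0$, then $|T_ky|^2=|y|^2/(1-k^2)$. If $\ell_2^*y=0$, then $\sum_{n\ge0}p^n\ell_2^ny$ is an eigenvector of $\ell_2^*$ with eigenvalue $p$ and squared norm $|y|^2/(1-p^2)$.

Let $L$ be a large constant and take $\delta\le1/(2L^2)$. Set $p=1-L\delta$, $p'=1-L^2\delta$, and

$$y=\sqrt{1-g^2}\sum_{n\ge0}g^n\ell_2^n\emptyset,\qquad\zeta=(1-p)\ell_1T_py,\qquad\zeta'=\sum_{n\ge1}p'^n\ell_2^n\zeta,$$

$$\psi=(1-g^3)\,y-(1-p')(\zeta+\zeta').$$

In the following estimates the constants do not depend on $L$. The two rules give $|y|=1$, $|\zeta|^2\le L\delta$ and $|\zeta'|^2\le|\zeta+\zeta'|^2\le1/L$. Thus $|\psi|\le CL^{3/2}\delta$. For $k\in\{k_1,k_2\}$,

$$T_k\zeta=\frac{1-p}{k-p}(T_k-T_p)y=T_ky+O\big((L\delta)^{-1/2}\big),\qquad|T_k\zeta'|\le(L\delta)^{-1/2}.$$

The operator $S_k$ multiplies $y$ by $1/(1-kg)$ and $\zeta+\zeta'$ by $1/(1-kp')$. Since $(1-p')/(1-kp')=1+O(L^{-2})$,

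$$T_kS_k\psi=\Big(\frac{1-g^3}{1-kg}-1\Big)T_ky+O\big((L\delta)^{-1/2}\big).\tag{10}$$

The main term vanishes at $k_1$. At $k_2$ its norm is at least $c\delta^{-1/2}$.

Polynomials in $\mathcal C,\mathcal C^*$ applied to $\emptyset$ span all words, by induction on the length. Approximate $\psi$ in this way, and apply the same polynomial in $W/g,W^T/g$ to an independent standard Gaussian vector. With high probability, the resulting $\psi_N\in\mathbb R^N$ has $\|\psi_N\|$ and $\|\mathcal R_j\psi_N\|$ as close as we wish to $|\psi|$ and $|T_{k_j}S_{k_j}\psi|$.

Now take $s=U^T\psi_N/K$. Decomposing $U$ along $\psi_N$ and its orthogonal complement gives

$$|s|^2=\|\psi_N\|^2/\alpha+o(1),\qquad Us=\psi_N+\alpha^{-1/2}\|\psi_N\|\,h+o(1),$$

where $h$ is a standard Gaussian vector independent of $W$. The image of the second term under $\mathcal R_j$ has squared norm at most $CL^3/(\epsilon^2\delta)$. For $\epsilon=L^2$, equation (10) therefore yields

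$$\|\mathcal R_1Us\|\le C(L\delta)^{-1/2},\qquad\|\mathcal R_2Us\|\ge c\delta^{-1/2},\qquad|s|\le C.$$

Fix $L$ large and define $\epsilon_1=L^2$. If $\epsilon>\epsilon_1$, discard the surplus channels. Multiplying $s$ by a factor of order $\delta$, we obtain an input $s_*$ with

$$\|\mathcal R_1Us_*\|<\tfrac12\sqrt{e_1},\qquad\|\mathcal R_2Us_*\|>2\sqrt{e_2},\qquad|s_*|<C\delta.\tag{11}$$

### C. Three equilibria.

Let $\Psi_\tau(a)=a-Wf(a)-\tau Us_*$, and let $B_j$ be the ball $\|a\|^2<e_j$. The error in Lemma 2 is much smaller than $\sqrt{e_1}$. So (11) shows that $\Psi_\tau$ has no zero on $\partial B_1$ for $0\le\tau\le1$, and no zero on $\partial B_2$ for $\tau\ge1$.

The map $\Psi_0$ is odd. By Borsuk's theorem and homotopy invariance, the degree of $\Psi_1$ on $B_1$ is an odd number $d$. Its degree on $B_2$ is zero, since $\Psi_\tau$ has no zero in $B_2$ for large $\tau$. Its degree on a very large ball is $1$, since $f$ is bounded. The three regions cut out by the two spheres thus have degrees $d$, $-d$ and $1$. Each contains an equilibrium.

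For $a\ne0$, the derivative of $a-Wf(a)-Us$ with respect to $W$ is onto. By the theorems of Sard and Fubini, almost surely all equilibria are nondegenerate for almost every $s$. Since the conditions (11) are open, we may assume this for $s_*$.

The region of negative degree then contains an equilibrium with $\det(1-WD)<0$, where $D=\operatorname{diag}f'(a)$. The Jacobian $DW$ there has a real eigenvalue larger than $1$. This proves Theorem 1(a).

### D. Lower bound on the error.

Let $\epsilon\le1$ and $m=1/(1-g^4)$. We have $\|\mathcal R_1Us\|^2=s^T\mathcal Ms$, where $\mathcal M=U^T\mathcal AU/N$ and $\mathcal A=\mathcal R_1^T\mathcal R_1$. At $k=k_1$, the identity $T_k^*T_k\emptyset=mT_k\emptyset$ and the two rules give

$$N^{-1}\operatorname{tr}\mathcal A\to|T_k\emptyset|^2=m,\qquad N^{-1}\operatorname{tr}\mathcal A^2\to|S_k^*T_k^*T_k\emptyset|^2=m^4.$$

Wick's formula and Gaussian concentration in $U$ yield $K^{-1}\operatorname{tr}\mathcal M\to m$ and $K^{-1}\operatorname{tr}\mathcal M^2\to m^2+\alpha m^4$. Hence some unit eigenvector $s$ satisfies

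$$|s^T\mathcal Ms/m-1|\ge\sqrt\alpha\,m/2\ge\epsilon/8.$$

For some $\tau\ge0$ the input $\tau s$ has an equilibrium on $\partial B_1$. Otherwise the degree on $B_1$ would be both odd and zero. Lemma 2 gives $\tau\le C\delta$ and $\tau^2s^T\mathcal Ms=e_1(1+O(\sqrt\delta))$. For small $\delta$ it follows that $|\tau^2-e_1/m|\ge c\epsilon\delta^2$.

The mean field value solves $\varphi(\hat q_\infty)=\tau^2$, where $\varphi(q)=q-g^2F(q)$. For $G\sim N(0,e_1)$, the variable $f(G)-gG$ is orthogonal to $G$ and has norm $O(\delta^{3/2})$. So $F(e_1)=g^2e_1+O(\delta^3)$, and $\varphi(e_1)=e_1/m+O(\delta^3)$. Therefore

$$|\varphi(\hat q_\infty)-\varphi(e_1)|\ge c\epsilon\delta^2 .$$

By (3), $0\le\varphi'\le C\delta$ on $[0,2e_1]$. If $\hat q_\infty\le2e_1$, we get $|\hat q_\infty-e_1|\ge c\epsilon\delta$. Otherwise $|\hat q_\infty-e_1|\ge\hat q_\infty/2$. Since $\Sigma^2=e_1$, both cases give Theorem 1(b).

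## V. Accuracy of the mean field approximation.

We turn to Theorem 2. From now on $g\in(0,1)$ is arbitrary, $\epsilon$ is small, and $c,C$ depend only on $f$ and $\xi$.

We apply (8) to (1) over a fixed finite time. This is allowed because, with high probability, $\|a(t)\|\le3(1+\xi)$ for all solutions. Define

$$\sigma_t=\|x(t)\|,\qquad q_t=\operatorname{var}G_t=g^2\sigma_t^2+v^2(t),\qquad y_t=\delta+q_t,$$

$$\Omega_t=\|a(t)-G_t\|,\qquad\omega_t=|\langle H_t,x(t)\rangle|.$$

We drop the index $t$ and mark time $t+1$ by a subscript $+$. Then (8) reads $\Omega\le g\omega+\sqrt\alpha\,v$.

### A. Distance to a Gaussian.

Consider an interval with an endpoint $u$. On at least a third of it, the absolute value is at least $|u|/2$. Hence, componentwise,

$$|x_+-f(G)|\le(1-h(G))\,|a-G|,\qquad h(u)=\tfrac13\big(1-f'(u/2)\big).$$

Let $J$ be a unit vector in the plane spanned by the orthogonal vectors $H_+$ and $f(G)$. Both $f^2$ and $h$ are nondecreasing in $|u|$, so $E[J^2h(G)]\ge Eh(G)\ge cq$. By Cauchy–Schwarz, the projection of $x_+-f(G)$ on this plane has squared length at most $\Delta^2=(1-cq)\Omega^2$.

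Let $z$ be the absolute value of its component along $f(G)$, and write $F=F(q)$. Then

$$\omega_+^2+z^2\le\Delta^2,\qquad F\omega_+^2\le\sigma_+^2\Delta^2.\tag{12}$$

For the second inequality, consider the distance from $f(G)$ to the line spanned by the projection of $x_+$. It is at most $\Delta$ and at least $\sqrt F\,\omega_+/\sigma_+$. If $q=0$, then $\Omega=0$ and we set $z=0$.

For a small constant $\gamma\le1/2$, introduce a second collective variable,

$$\mathcal E=\frac{g^2\omega^2}{(\delta+g^2\sigma^2)^\gamma}\le1 .$$

From (12) we have $(\delta+g^2F)\omega_+^2\le(\delta+g^2\sigma_+^2)\Delta^2$. Therefore

$$\mathcal E_+\le\frac{g^2(\Delta^2-z^2)^{1-\gamma}\Delta^{2\gamma}}{(\delta+g^2F)^\gamma}\le\frac{g^2(\Delta^2-z^2/2)}{(\delta+g^2F)^\gamma}.$$

By (3), $g^2y/(1+Cq)\le\delta+g^2F\le y$. Choose $\gamma$ so small that $(1+Cq)^\gamma(1-cq)\le1-cq/2$. Since $g^{2-2\gamma}\le1-\delta$, we obtain

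$$\mathcal E_+\le(1-cy)\frac{\Omega^2}{y^\gamma}-\frac{g^2z^2}{2y^\gamma}.$$

Concavity gives $(y-v^2)^\gamma+\gamma v^2y^{\gamma-1}\le y^\gamma$. Applying Cauchy–Schwarz to $\Omega\le g\omega+\sqrt\alpha\,v$, we find

$$\frac{\Omega^2}{y^\gamma}\le\mathcal E+\frac{\alpha y^{1-\gamma}}\gamma\le\mathcal E+Ay,\qquad A=\frac{\epsilon^2\delta^{2-\gamma}}\gamma .$$

Together these give the recurrence

$$\mathcal E_+\le(1-cy)\mathcal E+Ay-\frac{g^2z^2}{2y^\gamma}.\tag{13}$$

Hence $\mathcal E_t\le A/c+(1-c\delta)^t$. After a time $t_1$ that does not depend on the trajectory, $\mathcal E\le CA$ and

$$\Omega^2\le CAy^\gamma\le C\epsilon^2\delta y.\tag{14}$$

### B. Comparison with the mean field solution.

Put $\hat y=\delta+\hat q$ and $d=|\log(y/\hat y)|$. Let $y^*=\delta+g^2F(q)+v_+^2$ be the result of one mean field step from $q$. By (3), the map $\log y\mapsto\log y^*$ has nonnegative slope, which is at most

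$$(1-cq)\frac{g^2(\delta+F)}{\delta+g^2F}\le(1-cq)\Big(1-\frac{\delta^2}y\Big)\le1-cy.$$

The last step uses $\max(q,\delta^2/y)\ge y/4$. Integrating the slope gives

$$|\log(y^*/\hat y_+)|\le d-c|y-\hat y|\le d-cy\min(d,1).$$

On the other hand $|\sigma_+^2-F|\le2\sqrt F\,z+\Omega^2$, and $y^*\ge cy$. For $t\ge t_1$, equation (14) and $z\le\Omega$ show that $y_+/y^*$ is close to $1$. More precisely,

$$|\log(y_+/y^*)|\le C\Big(\frac{gz}{\sqrt y}+\epsilon y\Big)\le C\Big(\frac\epsilon A\,\frac{g^2z^2}{y^\gamma}+\epsilon y\Big).$$

Here we used the arithmetic–geometric mean inequality and $(A/\epsilon)y^{\gamma-1}\le C\epsilon y$.

The negative term in (13) cancels the term in $z^2$. Indeed, for a large constant $C_1$, the quantity $M=d+C_1(\epsilon/A)\mathcal E$ satisfies

$$M_+\le M-cy\min(M,1)+C\epsilon y.$$

At time $t_1$ it is at most $C+\log(1/\delta)$. For small $\epsilon$, it decreases by at least $C\epsilon\delta$ per step until it falls below $2C\epsilon/c$, and then it stays below this level. Thus $d\le C\epsilon$ after a time $T_0$ that does not depend on the trajectory.

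Finally, $|\Sigma^2-q|\le2\sqrt q\,\Omega+\Omega^2\le C\epsilon y$. By Section III B this proves (4) at time $T_0$, after enlarging $C$. That statement is uniform in $x(0)$, $\hat q(0)$ and the input. Shifting time therefore proves (4) for all $t\ge T_0$ on the same event.

## VI. Stability.

A perturbation evolves by $\dot a(t)=W\dot x(t)$ and $\dot x(t+1)=D\dot a(t)$, with $D=f'(a(t))$. Take $\|\dot x(0)\|=1$, so that we may assume $\|\dot a(t)\|\le3^{t+1}$. We apply (8) to these equations together with (1), up to a time $T$ chosen below. This gives

$$\dot a=\rho J+\tilde R,\qquad\rho=g\|\dot x\|,\qquad\tilde\Omega=\|\tilde R\|\le g|\langle\tilde H,\dot x\rangle|\le\rho.$$

Here $J$ is standard and jointly Gaussian with $G$, and $\tilde H_+$ is independent of both.

Let $t\ge T_0$ and $R=a-G$. We have $|D-f'(G)|\le C(|GR|+\min(1,R^2))$. If $\Pi$ is one of $J^2$, $\tilde H_+^2$ and $|J\tilde H_+|$, Hölder's inequality and (14) give

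$$\langle\Pi,|D-f'(G)|\rangle\le C(\sqrt q\,\Omega+\Omega^{3/2})\le C\eta,\qquad\eta=\epsilon\sqrt\delta\,y.$$

Moreover $E[J^2f'(G)^2]\le\chi=\chi(q)$, because $E[J^2\mid G]$ is nondecreasing in $|G|$ and $f'(G)^2$ is nonincreasing. Consequently

$$\|JD\|^2,\ \|\tilde H_+D\|^2\le\chi+C\eta,\qquad|\langle J\tilde H_+,D\rangle|,\ |\langle J\tilde H_+,D^3\rangle|\le C\eta.$$

The Gram matrix of $\tilde H_+D$ and $JD^2$ thus has norm at most $\chi+C\eta$. With $p_1=\langle\tilde H_+D,\tilde R\rangle$ and $p_2=\langle JD^2,\tilde R\rangle$, we obtain

$$p_1^2+p_2^2\le(\chi+C\eta)\tilde\Omega^2,$$

$$\|\dot x_+\|^2\le(\chi+C\eta)\rho^2+2\rho p_2+\tilde\Omega^2,\qquad|\langle\tilde H_+,\dot x_+\rangle|\le|p_1|+C\eta\rho.$$

Define $V=\lambda\rho^2+\tilde\Omega^2$ with $\lambda=\epsilon^{2/3}\delta$. Using $2\lambda\rho p_2\le\lambda^2\rho^2+p_2^2$, we find

$$V_+\le g^2\Big(\chi+\lambda+C\eta+\frac{C\eta}{\sqrt\lambda}+\frac{C\eta^2}\lambda\Big)V\le g^2\big(\chi+C\epsilon^{2/3}y\big)V.$$

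Section V B gives $|q-\hat q|\le C\epsilon\hat y$. By (3), $\chi$ is Lipschitz and bounded below, and $-\log\Lambda(\hat q)\ge c\hat y$. Hence $V_+\le\Lambda(\hat q)^{1-C\epsilon^{2/3}}V$, and

$$\|\dot x(T)\|^2\le B_0\prod_{t<T}\Lambda(\hat q(t))^{1-C\epsilon^{2/3}}.$$

The constant $B_0$ accounts for the first $T_0$ steps and for a factor $1/(g^2\lambda)$. It does not depend on $T$.

Choose $T$ with $B_0g^{2T\epsilon^{2/3}}\le1/2$. Since $\Lambda\le g^2$, we can replace $B_0$ by $1/2$ at the cost of increasing $C$ by one. Section III B then gives the first inequality in (5) at time $T$, with $B=1$, for all trajectories of the true network.

We multiply this bound over consecutive blocks of length $T$. The last incomplete block costs only a constant. Taking $C\epsilon_0^{2/3}\le1/2$ gives the second inequality in (5), and completes the proof of Theorem 2.

## VII. Conclusion.

For subcritical Gaussian networks with bounded inputs, the worst case validity of the mean field theory of [5] is governed by $\sqrt{K/N}/(1-g)$. When this number is small it bounds the error in the variance, and near $g=1$ the bound is attained up to a constant. When it is large and $g$ is near $1$, the input no longer determines the variance, and driving can create an instability. For a small fixed ratio $K/N$, the echo state property for all bounded inputs is therefore lost at a distance of order $\sqrt{K/N}$ below $g=1$.

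Several questions remain open. We have not determined the threshold between $\epsilon_0$ and $\epsilon_1$, nor the stability of the other two equilibria. Our estimate of the Lyapunov exponent is an upper bound only, and it does not cover networks with $g>1$ that are stabilized by their input.
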